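# EPI-CONVERGENCE AND CONVERGENCE OF LEVEL SETS BEYOND SEPARABLE METRIZABLE SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beer, Rockafellar, and Wets proved that on a separable metrizable space, epi-convergence of lower semicontinuous functions is equivalent to convergence of level sets at suitably perturbed heights. We show that this equivalence holds on a metrizable space if and only if its density is less than the bounding number $\mathfrak b$, and that one sequence of perturbations then serves all heights. We also study it in nonmetrizable spaces, for sequential epi-convergence to a limit omitting the value $-\infty$. It holds for the weak topology of $L^1[0,1]$ and fails for that of $C[0,1]$. For the weak topology of a separable Banach space not containing $\ell_1$, it holds if and only if the dual is separable. We settle the weak topology of every separable Banach space, assuming either $\mathfrak b>\aleph_1$ or the perfect set property for coanalytic sets.

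## 1. INTRODUCTION

Let $X$ be a Hausdorff space. The *level set* of $f:X\to[-\infty,\infty]$ at a real height $\alpha$ is $\operatorname{lev}(f,\alpha)=\{x:f(x)\le\alpha\}$. We write $\mathrm{LSC}(X)$ for the functions whose level sets are all closed. A sequence $\langle f_n\rangle$ is *epi-convergent* to $f$, written $f=e\text{-}\lim f_n$, if for every $x\in X$:

(E1) $f(x)\le\liminf f_n(x_n)$ for all sequences $x_n\to x$;

(E2) $f(x)=\lim f_n(x_n)$ for at least one sequence $x_n\to x$.

For subsets $A_n$ of $X$, the lower limit $\operatorname{Li}A_n$ consists of the limits of sequences with $x_n\in A_n$ for all large $n$. The upper limit $\operatorname{Ls}A_n$ is the union of the lower limits of all subsequences. If the two agree, their common value is the *Painlevé–Kuratowski limit* $\text{PK-lim}\,A_n$. We keep these sequential definitions when $X$ is not metrizable, as is customary for weak topologies in the calculus of variations.

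Say that $X$ has the *level set property* if, whenever $f=e\text{-}\lim f_n$ in $\mathrm{LSC}(X)$ and $\alpha\in\mathbb R$, there are reals $\alpha_n\to\alpha$ with

$$\operatorname{lev}(f,\alpha)=\text{PK-lim}\operatorname{lev}(f_n,\alpha_n).\tag{1}$$

Beer, Rockafellar, and Wets [BRW, Theorem 3.1] proved that separable metrizable spaces have this property; see also [Be, §5.3] and [RW, Proposition 7.7]. They showed that in any metrizable space, the validity of (1) at all heights implies epi-convergence. Under the continuum hypothesis, they also showed that no nonseparable metrizable space has the property. Starting from that counterexample, Kimura [Ki] studied the characterization of epi-convergence in nonseparable metric spaces. Our question is on which spaces the original criterion (1) is correct.

The main result replaces separability and metrizability by one inequality, $\sigma(X)<\mathfrak b$, where $\sigma(X)$ is the number of sets needed to describe the convergent sequences of $X$. It also gives $\alpha_n=\alpha+\varepsilon_n$ with $\varepsilon_n$ independent of $\alpha$. For metrizable spaces the inequality is necessary as well. Section 4 obtains the same threshold for Mosco convergence in reflexive spaces.

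The longest argument, in §5, concerns the weak topology of a separable Banach space. There the property can fail even when the limit is the indicator of a compact set and each $f_n$ has finite domain. We identify an obstruction, a certain tree of vectors. It is the only obstruction if the space does not contain $\ell_1$, and also in general if either $\mathfrak b>\aleph_1$ or every uncountable coanalytic set contains a Cantor set. All results are theorems of ZFC unless a further hypothesis is stated.

## 2. SOME PRELIMINARY MATERIAL

The *bounding number* $\mathfrak b$ is the least size of a family of functions $\mathbb N\to\mathbb N$ that no single function dominates eventually. It is regular and $\aleph_1\le\mathfrak b\le2^{\aleph_0}$. Both $\mathfrak b=\aleph_1$ and $\mathfrak b>\aleph_1$ are consistent [Bl]. The following reformulation is familiar from the theory of quasinormal convergence [BRR].

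**Lemma 2.1.** (1) *Given fewer than $\mathfrak b$ real null sequences, there is a positive null sequence $\langle\varepsilon_n\rangle$ such that each given $g$ satisfies $g(n)<\varepsilon_n$ eventually.*

(2) *There is a family $G$ of $\mathfrak b$ null sequences in $(0,1]$ such that, whenever $\alpha_n\to0$ and $L\subset\mathbb N$ is infinite, some $g\in G$ satisfies $g(n)>\alpha_n$ for infinitely many $n\in L$.*

*Proof.* (1) Choose $h_g(k)$ so that $g(n)<1/k$ for $n\ge h_g(k)$. Take a strictly increasing $h$ that eventually dominates each $h_g$. Put $\varepsilon_n=1/k$ for $h(k)\le n<h(k+1)$, and $\varepsilon_n=1$ for $n<h(1)$.

(2) Take an unbounded family of $\mathfrak b$ strictly increasing functions $h$. Put $g_h(n)=1/k$ for $h(k-1)<n\le h(k)$, where $h(0)=0$. Choose $p(k)\in L$ with $p(k)\ge k$ and $\alpha_{p(k)}<1/k$. Some $h$ satisfies $h(k)>p(k)$ infinitely often, and for these $k$ we have $g_h(p(k))\ge1/k>\alpha_{p(k)}$. $\square$

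Call a family $\mathcal N$ of subsets of $X$ *adequate* if, for each convergent sequence $x_n\to x$, there are $N_1,N_2,\ldots\in\mathcal N$ such that:

(N1) each $N_k$ contains $x_n$ for all large $n$;

(N2) each neighborhood of $x$ contains $N_k$ for all large $k$.

Let $\sigma(X)$ be the least infinite cardinal that bounds the size of some adequate family. Such families come from the theory of sequence-covering maps [Si]. The equality $\sigma(X)=\aleph_0$ means that $X$ has a countable cs-network; for regular spaces, this says that $X$ is an $\aleph_0$-space in Michael's sense [G, Mc]. We write $X_w$ for a Banach space $X$ with its weak topology. The following examples are known (see [Mc, SW, GKKM]).

(a) If $X$ is metrizable, then $\sigma(X)\le\max\{\operatorname{dens}X,\aleph_0\}$. Use balls of rational radius centered in a dense set.

(b) We have $\sigma=\aleph_0$ for the weak* dual of a separable Banach space, and for $X_w$ when $X^*$ is separable. Indeed, convergent sequences are bounded, and each ball of integer radius about $0$ has a countable base.

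(c) We have $\sigma(L^1[0,1]_w)=\aleph_0$. To see this, list the dyadic intervals as $I_1,I_2,\ldots$ and use the sets
$$\Big\{h:\ \int_{|h|>m_j}|h|\le\frac1j\ \text{ and }\ \Big|\int_{I_j}h-q_j\Big|<\frac1k\ \text{ for all }j\le k\Big\},$$
with $k,m_j\in\mathbb N$ and $q_j\in\mathbb Q$. Given $h_n\to h$ weakly, choose the $m_j$, independently of $k$, by uniform integrability. For $N_k$, take $q_j$ within $1/(2k)$ of $\int_{I_j}h$. Then (N1) holds. Any choice of elements of the $N_k$ is uniformly integrable, and its integrals over each $I_j$ tend to $\int_{I_j}h$. It therefore converges weakly to $h$, which gives (N2).

Let $T$ be the tree of finite words in the digits $0,1$. We write $|u|$ for length and $u\sqsubseteq v$ when $u$ is an initial segment of $v$. For a branch $t\in2^{\mathbb N}$, its initial segment of length $n$ is $t|n$. An *antichain* is a set of pairwise incomparable words. Let $\mathcal E$ be the set of maps $\pi:T\to T$ such that $\pi(u)i\sqsubseteq\pi(ui)$ for $i=0,1$ and $|\pi(u)|$ depends only on $|u|$. These maps parametrize the strong subtrees of $T$, and $\mathcal E$ is closed in the Polish space $T^T$. Three published theorems will be used in §5.

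(M) (Milliken [Mi]; see [T2, Chapter 6].) If $\mathcal A\subset\mathcal E$ is coanalytic, then for some $\pi\in\mathcal E$ the set $\{\pi\circ\pi':\pi'\in\mathcal E\}$ is contained in $\mathcal A$ or disjoint from it.

(F) (Feng [F].) Let $P$ be an analytic subset of a Polish space, and let $R$ be a symmetric irreflexive relation on $P$ that is open in $P\times P$. Then either $P$ is a countable union of sets containing no related pair, or $P$ contains a Cantor set in which any two distinct points are related. The same holds for coanalytic $P$ under the hypothesis

(PSP) every uncountable coanalytic set contains a Cantor set.

(D) (Dodos [D, Theorem 3], applied to the identity.) Let $X$ be a separable Banach space that does not contain $\ell_1$ and has nonseparable dual. Then some family $\langle x_u\rangle_{u\in T}$ in $X$ is weakly null along every infinite antichain and converges weak* along every branch to an element of $X^{**}\setminus X$.

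Hypothesis (PSP) holds, for instance, if there is a measurable cardinal.

## 3. THE MAIN RESULT

**Theorem 3.1.** *Let $X$ be a Hausdorff space, and let $f,f_1,f_2,\ldots$ be extended real-valued functions on $X$.*

(1) *Suppose that $\sigma(X)<\mathfrak b$ and $f=e\text{-}\lim f_n$. Then there is a positive null sequence $\langle\varepsilon_n\rangle$ such that, for every real $\alpha$ and all $\alpha_n\to\alpha$ with $\alpha_n\ge\alpha+\varepsilon_n$,*
$$\operatorname{lev}(f,\alpha)=\text{PK-lim}\operatorname{lev}(f_n,\alpha_n).$$

(2) *Suppose that $X$ is metrizable or that $f$ omits $-\infty$. If for each real $\alpha$ the displayed equality holds for some $\alpha_n\to\alpha$, then $f=e\text{-}\lim f_n$.*

*Proof.* (1) Let $\alpha_n\to\alpha$ be arbitrary, and suppose that points of $\operatorname{lev}(f_n,\alpha_n)$ converge to $x$ along a subsequence. Fill in the missing terms with $x$ and apply (E1) to obtain $f(x)\le\alpha$. Thus $\operatorname{Ls}\operatorname{lev}(f_n,\alpha_n)\subset\operatorname{lev}(f,\alpha)$.

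Fix an adequate family $\mathcal N$ of size less than $\mathfrak b$. For $N\in\mathcal N$ put
$$m_n(N)=\inf_Nf_n,\qquad m(N)=\limsup_n m_n(N).$$
When $m(N)$ is finite, the sequence $\min\{1,\max\{0,m_n(N)-m(N)\}\}$ is null. Lemma 2.1(1) gives a positive null sequence $\langle\varepsilon_n\rangle$ such that $m_n(N)<m(N)+\varepsilon_n$ eventually, for each such $N$. Consequently, for all $N\in\mathcal N$ and all real $\alpha$,

$$m(N)\le\alpha\quad\Longrightarrow\quad N\cap\operatorname{lev}(f_n,\alpha+\varepsilon_n)\ne\varnothing\ \text{ eventually}.\tag{2}$$

This is also true, trivially, when $m(N)=-\infty$.

Now let $f(x)\le\alpha$. Take $x_n\to x$ as in (E2), and take sets $N_k$ satisfying (N1) and (N2) for this sequence. By (N1), $m(N_k)\le f(x)\le\alpha$. By (2), there are $n_1<n_2<\cdots$ such that $N_k$ meets $\operatorname{lev}(f_n,\alpha+\varepsilon_n)$ for all $n\ge n_k$. For $n_k\le n<n_{k+1}$, choose $z_n$ in this intersection. Then $z_n\to x$ by (N2). Hence $x\in\operatorname{Li}\operatorname{lev}(f_n,\alpha_n)$ whenever $\alpha_n\ge\alpha+\varepsilon_n$.

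(2) This is essentially the argument of [BRW]. Suppose that $x_n\to x$ and $\liminf f_n(x_n)<\alpha<f(x)$. Then $x_n\in\operatorname{lev}(f_n,\alpha_n)$ infinitely often, so $x\in\operatorname{lev}(f,\alpha)$, a contradiction. This proves (E1).

If $f(x)=\infty$, the constant sequence satisfies (E2). If $f(x)$ is finite, the hypothesis at $\alpha=f(x)$ gives $x_n\to x$ with $\limsup f_n(x_n)\le f(x)$, and (E2) follows from (E1). If $f(x)=-\infty$, then $X$ is metrizable. For each $k$, the hypothesis at $\alpha=-k-1$ shows that the ball of radius $1/k$ about $x$ eventually meets $\operatorname{lev}(f_n,-k)$. A diagonal choice as above gives (E2). $\square$

In particular, Theorem 3.1(1) applies to the weak and weak* topologies in examples (b) and (c), with no coercivity assumption. For metrizable spaces its hypothesis cannot be weakened.

**Theorem 3.2.** *A metric space $\langle X,d\rangle$ has the level set property if and only if $\operatorname{dens}X<\mathfrak b$. If $\operatorname{dens}X\ge\mathfrak b$, there are equi-Lipschitz functions $f,f_n:X\to[0,1]$ with $f=e\text{-}\lim f_n$ such that, for every $\alpha_n\to0$, no subsequence of $\langle\operatorname{lev}(f_n,\alpha_n)\rangle$ converges to $\operatorname{lev}(f,0)$.*

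*Proof.* Sufficiency follows from Theorem 3.1 and example (a). For necessity we refine the example in [BRW, §3].

Choose a maximal $1/m$-separated subset of $X$ for each $m$. Their union is dense, and $\mathfrak b$ has uncountable cofinality, so one of them has at least $\mathfrak b$ points. With $G$ as in Lemma 2.1(2), we obtain $\delta>0$ and points $w_g$ $(g\in G)$ at mutual distances at least $2\delta$. Put
$$f(x)=\inf_{g\in G}\min\Big\{1,\frac{d(x,w_g)}\delta\Big\},\qquad f_n(x)=\inf_{g\in G}\min\Big\{1,\,g(n)+\frac{d(x,w_g)}\delta\Big\}.$$
On the open ball of radius $\delta$ about $w_g$, both infima are attained at $g$. Outside these balls, all the functions equal $1$. So $f_n\to f$ pointwise, and the common Lipschitz constant $1/\delta$ yields epi-convergence.

Given $\alpha_n\to0$ and an infinite $L\subset\mathbb N$, choose $g$ with $g(n)>\alpha_n$ for infinitely many $n\in L$. For these $n$, the set $\operatorname{lev}(f_n,\alpha_n)$ misses the ball about $w_g$. Thus $w_g$ lies in $\operatorname{lev}(f,0)$ but not in the lower limit along $L$. $\square$

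The assertion that every nonseparable metrizable space fails the property is therefore equivalent to $\mathfrak b=\aleph_1$, and is independent of ZFC. Failure for the norm topology of $\ell_\infty$ or $L^\infty[0,1]$ needs no extra axiom. A parallel result of de la Vega [V] relates sequential compactness of set convergence to the splitting number.

## 4. THE CASE OF MOSCO CONVERGENCE

In a Banach space, $f=\text{M-lim}\,f_n$ means that (E1) holds in the weak topology and (E2) in the norm topology. Likewise, $A=\text{M-lim}\,A_n$ means that $A$ contains the weak upper limit and is contained in the norm lower limit. The next theorem extends [BRW, Theorem 4.1].

**Theorem 4.1.** *Let $X$ be a Banach space.*

(1) *If $\operatorname{dens}X<\mathfrak b$, both parts of Theorem 3.1 hold with Mosco limits of functions and sets, with no restriction on the values of $f$.*

(2) *If $X$ has a biorthogonal system of size $\mathfrak b$, there are proper lower semicontinuous convex functions with $f=\text{M-lim}\,f_n$ such that $\operatorname{lev}(f,0)=\text{M-lim}\operatorname{lev}(f_n,\alpha_n)$ fails for every $\alpha_n\to0$.*

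*In particular, for reflexive $X$ the Mosco version of the level set characterization holds if and only if $\operatorname{dens}X<\mathfrak b$.*

*Proof.* (1) Mosco convergence implies convergence in the norm sense, for functions and for sets. Theorem 3.1 in the norm topology therefore supplies the inclusion in the lower limit and, in the converse direction, (E2). The arguments given there for the upper limit and for (E1) work in any space, and we apply them in $X_w$.

(2) Index the system as $\langle x_g,\varphi_g\rangle_{g\in G}$, with $G$ from Lemma 2.1(2). Let $A$ be the closed convex hull of the $x_g$. On $A$ we have $\varphi_g\ge0$ and $\sum_g\varphi_g\le1$. Define
$$f=0,\qquad f_n=\sum_{g\in G}g(n)\varphi_g\qquad\text{on }A,$$
and let all these functions be $\infty$ off $A$. On $A$, each $f_n$ is the supremum of its finite partial sums, so $f_n$ is convex and lower semicontinuous. We have $f\le f_n$, and $f_n\to f$ pointwise by dominated convergence. Since $f$ is weakly lower semicontinuous, $f=\text{M-lim}\,f_n$.

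If points $z_n\in\operatorname{lev}(f_n,\alpha_n)$ converge even weakly to $x_g$, then $\varphi_g(z_n)\to1$, so $g(n)\le2\alpha_n$ eventually. By Lemma 2.1(2), this is impossible for some $g$.

Finally, every infinite-dimensional reflexive space has a biorthogonal system whose size is its density [HMVZ]. $\square$

## 5. THE CASE OF WEAK EPI-CONVERGENCE

For $i\in\{0,1\}$, an *$i$-chain* is a sequence of words with $u_ki\sqsubseteq u_{k+1}$ for all $k$. A family $\langle y_u\rangle_{u\in T}$ in a Banach space is a *Luzin tree* if it is weakly null along every $1$-chain and along no $0$-chain. The notion is modeled on Todorcevic's perfect Luzin gaps [T1], whose use for weakly null sequences goes back to [DK, D].

**Theorem 5.1.** *For a separable Banach space $X$, each of the following statements implies the next:*

(a) $\sigma(X_w)<\mathfrak b$;

(b) *$X_w$ has the level set property;*

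(c) *$X$ contains no Luzin tree;*

(d) $\sigma(X_w)\le\aleph_1$.

*If $\mathfrak b>\aleph_1$, all four are equivalent. Under* (PSP), *each of* (a), (b), (c) *is equivalent to $X_w$ being an $\aleph_0$-space.*

The implication (b)$\Rightarrow$(c) needs two lemmas. Fix a sequence $\langle\varphi_j\rangle$ in $X^*$ that separates the points of $X$. Fix also a bijection $\nu:T\to\{0,1,2,\ldots\}$ with $\nu(u)<\nu(v)$ whenever $|u|<|v|$.

An *$i$-comb* is a sequence $\langle u_k\rangle_{k\ge0}$ for which some $i$-chain $\langle v_k\rangle$ satisfies
$$v_k(1-i)\sqsubseteq u_k,\qquad |u_k|<|v_{k+1}|\qquad\text{for all }k.$$
We write $u_k\to t$ if each $t|m$ is an initial segment of $u_k$ for all large $k$.

If $u_k\to t$ and no $u_k$ is an initial segment of $t$, then $\langle u_k\rangle$ has a subsequence that is a comb. Indeed, let $v_k$ be the longest common initial segment of $u_k$ and $t$. Thin out so that the digit of $t$ following $v_k$ is constant and $|u_k|<|v_{k+1}|$. By compactness of $2^{\mathbb N}$, it follows that every infinite antichain contains a comb.

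The first lemma adapts the Ramsey theory of antichains in [ADK], which we need in a form that preserves $0$-chains and $1$-chains.

**Lemma 5.2.** *If $X$ contains a Luzin tree, it contains one such that:*

(1) *$\varphi_j(y_u)\to0$ as $|u|\to\infty$, for each $j$;*

(2) *for each $i$, the tree is weakly null along every $i$-comb or along no $i$-comb.*

*Proof.* A map $s:T\to T$ with $s(u)i\sqsubseteq s(ui)$ for all $u,i$ carries $i$-chains to $i$-chains and does not decrease length. Replacing $y_u$ by $y_{s(u)}$ thus preserves both the Luzin property and (1). We make several such replacements.

First define $\pi\in\mathcal E$ by recursion, starting from $\pi(\varnothing)=\varnothing$. For words $ui$ of length $n$, put $\pi(ui)=\pi(u)i1^m$. Here $m$ is the same for all these words, and so large that $|\varphi_j(y_{\pi(ui)})|<1/n$ for $j\le n$. This is possible because $\langle\pi(u)i1^m\rangle_m$ is a $1$-chain. After replacement, (1) holds.

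Put $c^i_k=(i0)^k(1-i)$ for $k\ge0$. The set of $\pi\in\mathcal E$ for which $\langle y_{\pi(c^i_k)}\rangle_k$ is weakly null is coanalytic: it is defined by a Borel condition quantified universally over the compact metrizable dual ball. Apply (M) for $i=0$ and then for $i=1$. We may now assume, for each $i$, that $\langle y_{\pi(c_k^i)}\rangle_k$ is weakly null for all $\pi\in\mathcal E$ or for none.

Let $\langle u_k\rangle$ be an $i$-comb with chain $\langle v_k\rangle$, and let $t$ be the branch through the $v_k$. Call the comb *special* if, for every $k$, the digit of $t$ following its first $|u_k|$ digits is $0$. A special comb has the form $\langle\pi(c^i_k)\rangle$ with $\pi\in\mathcal E$. To construct $\pi$, put $l_{2k}=|v_k|$ and $l_{2k+1}=|u_k|$. Send the initial segment of $i0i0\cdots$ of length $m$ to $t|l_m$, and send $c^i_k$ to $u_k$. For every other word $wj$, let $\pi(wj)$ be $\pi(w)j$ padded with zeros to length $l_{|w|+1}$. Hence the alternative in (2) holds for special combs.

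Finally, put $s(\varnothing)=\varnothing$, and let $s(uj)$ be $s(u)j$ padded with zeros to length $\nu(uj)$. This map carries $i$-combs to $i$-combs. In $s(v)$, a digit $1$ can occur only immediately after the first $\nu(w)$ digits, where $w$ is a proper initial segment of $v$. In a comb, $u_k$ is not an initial segment of $v_{k+1}$, so the image comb is special. Thus $\langle y_{s(u)}\rangle$ satisfies (2). $\square$

The next lemma produces vectors that are weakly null along each branch, but not along words that approach a branch while staying off it.

**Lemma 5.3.** *If $X$ contains a Luzin tree, there are vectors $z_u$, indexed by the nonempty words, and a partition of $\mathbb N$ into infinite sets, such that:*

(1) *$\varphi_j(z_u)\to0$ as $|u|\to\infty$, for each $j$;*

(2) *$\langle z_{t|n}\rangle$ is weakly null for each $t\in2^{\mathbb N}$;*

(3) *if $L\subset\mathbb N$ meets each piece of the partition in an infinite set, and words $u_n$ $(n\in L)$ satisfy $|u_n|=n$, $u_n\ne t|n$, and $u_n\to t$, then $\langle z_{u_n}\rangle_{n\in L}$ is not weakly null.*

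*Proof.* Take $\langle y_u\rangle$ as in Lemma 5.2.

*Case 1: for some $i$, the tree is weakly null along no $i$-comb.* Let $\lambda(u)$ result from inserting a $1$ before each digit of $u$, and let $\bar u$ result from interchanging the digits $0$ and $1$. The map $\lambda$ sends each sequence $\langle t|n\rangle$ to a $1$-chain. It sends a comb with chain $\langle v_k\rangle$ to a comb of the same type with chain $\langle\lambda(v_k)1\rangle$. The map $u\mapsto\bar u$ interchanges the two types of comb.

If the tree is weakly null along neither type of comb, put $z_u=y_{\lambda(u)}$. Otherwise put
$$z_u=y_{\lambda(u)}+y_{\lambda(\bar u)};$$
along any comb, exactly one of the two summands is then weakly null. In both situations (1) and (2) hold, and $\langle z_u\rangle$ is weakly null along no comb. The words in (3) have a subsequence that is a comb, so (3) holds for any partition.

*Case 2: the tree is weakly null along every comb.* It is then weakly null along every infinite antichain, since each infinite subset of an antichain contains a comb.

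Let $H$ be the countable set of finite sequences of words, and write $h^\frown u$ for $h$ with the entry $u$ appended. Define $\theta:H\to T$ by
$$\theta(\varnothing)=\varnothing,\qquad\theta(h^\frown u)=\theta(h)\,0\,1^{\nu(u)}\,0.$$
If neither of $h,h'$ extends the other, then $\theta(h)$ and $\theta(h')$ are incomparable. Let $\langle h_n\rangle$ list each member of $H$ infinitely often, and partition $\mathbb N$ into the sets $\{n:h_n=h\}$. For $|u|=n$, put
$$z_u=\begin{cases}y_{\theta(h_n{}^\frown u)}&\text{if $u$ is incomparable with every entry of }h_n,\\0&\text{otherwise.}\end{cases}$$
Since $|\theta(h_n{}^\frown u)|\ge|u|$, property (1) holds.

For (2), let $m\ne n$ be indices for which $t|m$ and $t|n$ both fall under the first alternative. The sequences $h_m{}^\frown(t|m)$ and $h_n{}^\frown(t|n)$ are distinct. If the first extended the second, then $t|n$ would be an entry of $h_m$ comparable with $t|m$, which is excluded. By symmetry, neither extends the other. So the nonzero terms of $\langle z_{t|n}\rangle$ are values of $y$ at distinct members of an antichain, and (2) follows.

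For (3), choose $m_1<m_2<\cdots$ in $L$ recursively so that $h_{m_1}=\varnothing$ and
$$h_{m_{k+1}}=(u_{m_1},\ldots,u_{m_k}),\qquad t|m_k\sqsubseteq u_{m_{k+1}}.$$
This is possible because $L$ meets every piece in an infinite set and $u_n\to t$. For $l\le k$ we have $u_{m_l}\ne t|m_l$, so $u_{m_{k+1}}$ is incomparable with $u_{m_l}$. Therefore
$$z_{u_{m_k}}=y_{\theta(u_{m_1},\ldots,u_{m_k})}\qquad\text{for all }k.$$
The indices on the right form a $0$-chain, so this subsequence is not weakly null. $\square$

*Proof of Theorem 5.1.* The implication (a)$\Rightarrow$(b) is contained in Theorem 3.1.

(b)$\Rightarrow$(c). Suppose that $X$ contains a Luzin tree. Take $\langle z_u\rangle$ from Lemma 5.3 and fix $x_0\ne0$. For a finite or infinite word $u$, put $\tau(u)=\sum_k2u(k)3^{-k}$. Then $\tau$ maps $2^{\mathbb N}$ homeomorphically onto the Cantor set $C$, and its values on finite words also lie in $C$. For a nonempty finite word $u$, put
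$$p_u=\tau(u)x_0+z_u,\qquad r(u)=\begin{cases}1/k&\text{if $u$ ends in $1$ and has exactly $k$ ones},\\0&\text{if $u$ ends in }0.\end{cases}$$
Note that $r(t|n)\to0$ for every branch $t$. Let $f$ be $0$ on the compact set $Cx_0$ and $\infty$ elsewhere, and let
$$f_n(x)=\min\{r(u):|u|=n,\ p_u=x\},\qquad\min\varnothing=\infty.$$
Each $f_n$ has finite domain, so all these functions belong to $\mathrm{LSC}(X_w)$.

We check that $f=e\text{-}\lim f_n$ in $X_w$. Suppose that $x_n\to x$ weakly and that $f_n(x_n)$ is finite infinitely often. Along a subsequence, $x_n=p_{u_n}$ with $|u_n|=n$ and $\tau(u_n)\to c\in C$. By Lemma 5.3(1), $\varphi_j(x)=\varphi_j(cx_0)$ for all $j$, so $x=cx_0$. Since $f_n\ge0$, this proves (E1). It also proves (E2) off $Cx_0$, using constant sequences. At $\tau(t)x_0$, the sequence $\langle p_{t|n}\rangle$ satisfies (E2), by Lemma 5.3(2) and the inequalities $0\le f_n(p_{t|n})\le r(t|n)$.

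Now let $\alpha_n\to0$. Choose $n_1<n_2<\cdots$ with $\alpha_{n_k}<1/k$ so that $L=\{n_k:k\in\mathbb N\}$ meets every piece of the partition in an infinite set. Let $t$ be the characteristic function of $L$. We claim that the point $\tau(t)x_0$ of $\operatorname{lev}(f,0)$ is not in $\operatorname{Li}\operatorname{lev}(f_n,\alpha_n)$.

Otherwise there are words $u_n$, defined for all large $n$, with $|u_n|=n$, $r(u_n)\le\alpha_n$, and $p_{u_n}\to\tau(t)x_0$ weakly. Applying some $\varphi_j$ with $\varphi_j(x_0)\ne0$ gives $\tau(u_n)\to\tau(t)$. Hence $u_n\to t$, and $z_{u_n}\to0$ weakly. But for large $k$,
$$r(u_{n_k})\le\alpha_{n_k}<1/k=r(t|n_k),$$
so $u_{n_k}\ne t|n_k$. After deleting finitely many elements of $L$, this contradicts Lemma 5.3(3). Thus (b) fails.

(c)$\Rightarrow$(d). Let $D$ be a countable norm dense subset of $X$, given the discrete topology. The set $W$ of weakly null sequences in $D^{\mathbb N}$ is coanalytic, so it is a union of at most $\aleph_1$ Borel sets [Ke]. Let $\mathcal S$ be such a family of Borel sets. Under (PSP), take $\mathcal S=\{W\}$ instead.

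For $S\in\mathcal S$ and $m\in\mathbb N$, let
$$P=\{(y,\psi)\in S\times X^*:\ \|\psi\|\le m,\ \ \psi(y(n))\le1\text{ for all }n\ge m\},$$
where the dual ball carries the weak* topology. Declare $(y,\psi)$ and $(y',\psi')$ related if $\psi(y'(n))>1$ or $\psi'(y(n))>1$ for some $n\ge m$. This relation is open, symmetric, and irreflexive, so (F) applies.

Suppose that $P$ contains a Cantor set $Q$ of pairwise related points. We construct nonempty clopen subsets $Q_u$ of $Q$, starting from $Q_\varnothing=Q$, such that the first $|u|$ terms of $y$ are constant on $Q_u$. Given $Q_u$, choose distinct points $(y,\psi),(y',\psi')$ in it, labeled so that $\psi(y'(n))>1$ for some $n=n(u)\ge m$. Since $\psi(y(n))\le1$, we have $y(n)\ne y'(n)$, and so $n(u)>|u|$. Put $w_u=y'(n(u))$. Choose clopen neighborhoods $Q_{u0}\subset Q_u$ of $(y,\psi)$ and $Q_{u1}\subset Q_u$ of $(y',\psi')$, each fixing the first $|u|+1$ terms, such that:

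- every functional occurring in $Q_{u0}$ exceeds $1$ at $w_u$;
- every sequence occurring in $Q_{u1}$ has $w_u$ as its $n(u)$th term.

Given an $i$-chain $\langle u_k\rangle$, compactness provides a point $(y,\psi)\in\bigcap_kQ_{u_ki}$. If $i=1$, then $w_{u_k}=y(n(u_k))$ tends weakly to $0$. If $i=0$, then $\psi(w_{u_k})>1$ for all $k$. So $\langle w_u\rangle$ is a Luzin tree, contrary to (c).

Each $P$ is therefore a countable union of sets $F$ containing no related pair. To each such $F$ associate
$$E_F=\{y(n):(y,\psi)\in F,\ n\ge m\}.$$
If $(y,\psi)\in F$, then $E_F$ contains a tail of $y$, and $\psi\le1$ on $E_F$. Let $\mathcal C_S$ be the countable family of all finite intersections of the sets $E_F$ obtained for a given $S$, as $m$ varies.

For $y\in S$, list the members of $\mathcal C_S$ that contain a tail of $y$, and let $C_k\in\mathcal C_S$ be the intersection of the first $k$ of them. Given $\psi\in X^*$ and $\eta>0$, both pairs $(y,\pm\psi/\eta)$ lie in $P$ when $m$ is large. Hence $|\psi|\le\eta$ on $C_k$ for all large $k$.

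Let $B$ be the closed unit ball of $X$. We claim that the sets
$$a+E+\tfrac1kB\qquad(a\in D,\ E\in\mathcal C_S,\ S\in\mathcal S,\ k\in\mathbb N)$$
form an adequate family for $X_w$. Given $x_n\to x$ weakly, choose $y(n)\in D$ with $\|x_n-x-y(n)\|\to0$. Then $y$ belongs to some $S\in\mathcal S$; take the corresponding sets $C_k$. Choose $a_k\in D$ with $\|a_k-x\|<1/(2k)$. The sets $N_k=a_k+C_k+\frac1kB$ satisfy (N1). They satisfy (N2) because, for each $\psi\in X^*$,
$$\sup_{z\in N_k}|\psi(z-x)|\le\sup_{C_k}|\psi|+\frac{2\|\psi\|}k\longrightarrow0.$$

This proves (d), and under (PSP) it proves $\sigma(X_w)=\aleph_0$. The last two assertions of the theorem follow. $\square$

For many spaces no additional hypothesis is required.

**Corollary 5.4.** (1) *If $X$ is a separable Banach space not containing $\ell_1$, then $X_w$ has the level set property if and only if $X^*$ is separable.*

(2) *In their weak topologies, $L^1[0,1]$ has the level set property and $C[0,1]$ does not.*

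*Proof.* The positive assertions follow from Theorem 3.1 and examples (b) and (c) of §2.

Suppose that a family $\langle x_u\rangle$ is weakly null along every infinite antichain, and that no subsequence along a branch is weakly null. Then $y_u=x_{u0}$ is a Luzin tree. Indeed, the words $u_k0$ form an antichain when $\langle u_k\rangle$ is a $1$-chain, and lie on a branch when it is a $0$-chain.

If $X$ is as in (1) and $X^*$ is nonseparable, (D) supplies such a family. In $C(2^{\mathbb N})$, which embeds in $C[0,1]$, let $x_u$ be the characteristic function of the set of branches extending $u$. In both cases, Theorem 5.1 shows that the level set property fails. $\square$

Two cases remain undecided here. The first is the weak topology of a separable space with no Luzin tree and $\sigma(X_w)=\aleph_1=\mathfrak b$, which can arise only if (PSP) fails. The second is Mosco convergence in a space of density at least $\mathfrak b$ with no biorthogonal system of size $\mathfrak b$.

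## REFERENCES

[ADK] S. A. Argyros, P. Dodos, and V. Kanellopoulos, *A classification of separable Rosenthal compacta and its applications*, Dissertationes Math. **449** (2008).

[Be] G. Beer, *Topologies on closed and closed convex sets*, Kluwer, Dordrecht, 1993.

[BRW] G. Beer, R. T. Rockafellar, and R. J.-B. Wets, *A characterization of epi-convergence in terms of convergence of level sets*, Proc. Amer. Math. Soc. **116** (1992), 753–761.

[Bl] A. Blass, *Combinatorial cardinal characteristics of the continuum*, Handbook of set theory, Springer, Dordrecht, 2010, pp. 395–489.

[BRR] L. Bukovský, I. Recław, and M. Repický, *Spaces not distinguishing pointwise and quasinormal convergence of real functions*, Topology Appl. **41** (1991), 25–40.

[D] P. Dodos, *Operators whose dual has non-separable range*, J. Funct. Anal. **260** (2011), 1285–1303; arXiv:1006.2666.

[DK] P. Dodos and V. Kanellopoulos, *On pairs of definable orthogonal families*, Illinois J. Math. **52** (2008), 181–201.

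[F] Q. Feng, *Homogeneity for open partitions of pairs of reals*, Trans. Amer. Math. Soc. **339** (1993), 659–684.

[GKKM] S. Gabriyelyan, J. Kąkol, W. Kubiś, and W. Marciszewski, *Networks for the weak topology of Banach and Fréchet spaces*, J. Math. Anal. Appl. **432** (2015), 1183–1199.

[G] J. A. Guthrie, *A characterization of $\aleph_0$-spaces*, General Topology Appl. **1** (1971), 105–110.

[HMVZ] P. Hájek, V. Montesinos, J. Vanderwerff, and V. Zizler, *Biorthogonal systems in Banach spaces*, Springer, New York, 2008.

[Ke] A. S. Kechris, *Classical descriptive set theory*, Springer, New York, 1995.

[Ki] Y. Kimura, *A characterization of epi-convergence of lower semicontinuous functions* (in Japanese), RIMS Kôkyûroku **985** (1997).

[Mc] E. Michael, *$\aleph_0$-spaces*, J. Math. Mech. **15** (1966), 983–1002.

[Mi] K. R. Milliken, *A partition theorem for the infinite subtrees of a tree*, Trans. Amer. Math. Soc. **263** (1981), 137–148.

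[RW] R. T. Rockafellar and R. J.-B. Wets, *Variational analysis*, Springer, Berlin, 1998.

[SW] G. Schlüchtermann and R. F. Wheeler, *The Mackey dual of a Banach space*, Note Mat. **11** (1991), 273–287.

[Si] F. Siwiec, *Sequence-covering and countably bi-quotient mappings*, General Topology Appl. **1** (1971), 143–154.

[T1] S. Todorcevic, *Analytic gaps*, Fund. Math. **150** (1996), 55–66.

[T2] S. Todorcevic, *Introduction to Ramsey spaces*, Princeton Univ. Press, Princeton, NJ, 2010.

[V] R. de la Vega, *The generalized Bolzano–Weierstrass property revisited*, arXiv:2105.09905.
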